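# Graded Modal Logics with Acyclic Chain Axioms: A Dichotomy with an Undecidable Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Graded modal logic* counts the worlds accessible along each of several relations. A *chain axiom* states that a composition of these relations is included in another. We consider satisfiability under global assumptions, without converse modalities, over the frames defined by a fixed finite acyclic set of chain axioms. We show that, with numbers coded in unary, this problem is always either ExpTime-complete or $\Pi^0_1$-complete. The outcome is determined by a geometric property of the rewriting diagrams of the axioms. Under binary coding the decidable cases are in 2ExpTime, and this bound is attained. We also show that no algorithm can tell which side of the dichotomy a given set of axioms lies on. Hence it is undecidable whether the description logic $\mathcal{ALCQ}$ remains decidable when number restrictions are allowed on all roles of a given OWL 2 role box.

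## I. Introduction

*Graded modal logic* extends multimodal logic with operators that count. For each *role* $a$, naming an accessibility relation, $\Diamond^a_{\geq C}\phi$ says that at least $C$ of the $a$-successors of the current world satisfy $\phi$, and $\Diamond^a_{\leq C}\phi$ says that at most $C$ do. A *chain axiom*
$$a_1\cdots a_k\sqsubseteq b\qquad(k\geq1)$$
requires the composition of $a_1,\dots,a_k$ to be included in $b$. An *RBox* is a finite set $\mathcal R$ of chain axioms. We write $\mathrm{Sat}(\mathcal R)$ for the following problem: given formulas $\phi$ and $\psi$, is there a structure obeying $\mathcal R$ in which $\phi$ is true somewhere and $\psi$ everywhere?

In description logic terms, this is concept satisfiability for $\mathcal{ALCQ}$ with respect to a TBox and the fixed RBox $\mathcal R$, with number restrictions permitted on every role. Borrowing a term from Kazakov, Sattler and Zolin [15], we call $\mathcal R$ *safe* if $\mathrm{Sat}(\mathcal R)$ is decidable. This paper asks which RBoxes are safe.

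The best-known chain axiom is transitivity, $aa\sqsubseteq a$. Its cost was determined by Kazakov and Pratt-Hartmann.

**Theorem 1 ([14]).** *Satisfiability for graded modal logic with a single, transitive, accessibility relation is NExpTime-complete.*

The lower bound rests on a simple observation. When $\Diamond_{\leq1}$ is applied to a relation that includes a composition, it can force two paths to meet. Over transitive frames, this produces grids of exponential size. If instead one counts the worlds exactly two steps away, it produces infinite grids [1]. The logic underlying OWL 2 avoids the danger by forbidding number restrictions on any role that includes a proper composition [12].

That ban is stronger than necessary, but it is not obvious what should replace it. Consider
$$\mathcal R_1=\{ab\sqsubseteq r,\ b\sqsubseteq r\},\qquad \mathcal R_2=\{bg\sqsubseteq r,\ b\sqsubseteq r\}.$$
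Each allows arbitrarily long paths to be forced to meet. We shall see that both are safe, while their union is not.

Call an RBox *acyclic* if its roles can be linearly ordered so that, in every axiom, all roles on the left precede the role on the right. We determine exactly which acyclic RBoxes are safe.

To describe the criterion, read each axiom as a rewriting rule that may be used in either direction. Start with a labelled path, and repeatedly attach a new path alongside a subpath that can be rewritten. The resulting graph is a *diagram*. It is *prime* if every vertex, other than the two ends, lies strictly inside a subpath that can be rewritten. The RBox is *bounded* if the two ends of a prime diagram are always within a fixed distance of each other, ignoring edge directions. Formal definitions are in Section II.

**Theorem 2.** *If an acyclic RBox $\mathcal R$ is not bounded, then $\mathrm{Sat}(\mathcal R)$ is $\Pi^0_1$-complete, and its restriction to finite structures is undecidable. Both statements hold even if all numerical subscripts are at most $1$.*

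We prove Theorem 2 in Section III.

**Theorem 3.** *If an acyclic RBox $\mathcal R$ is bounded, then $\mathrm{Sat}(\mathcal R)$ is ExpTime-complete under unary coding of subscripts, and is in 2ExpTime under binary coding. For some bounded acyclic RBox it is 2ExpTime-complete under binary coding.*

We prove Theorem 3 in Section IV. The main difficulty is that the two theorems naturally involve different distances. To encode a grid, we need diagrams whose ends are far apart when directions are ignored. To build tree-like models, we need short *directed* paths between the ends. Within one diagram, the two distances can differ arbitrarily. We show that, over all prime diagrams of an RBox, one is bounded if and only if the other is.

Thus an acyclic RBox is safe exactly when it is bounded. One might hope to turn this into a syntactic test, but there is none.

**Theorem 4.** *It is undecidable whether a given acyclic RBox is safe. This remains so if every axiom has the form $ab\sqsubseteq r$ and no right-hand side occurs in a left-hand side.*

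We prove Theorem 4 in Section V. Acyclic RBoxes satisfy the regularity condition of OWL 2, so safety is undecidable for OWL 2 RBoxes as well. Theorems 2 and 3, on the other hand, do not cover counting along transitive roles. They complement Theorem 1 and do not subsume it.

Safety was studied in [15] for RBoxes consisting of transitivity axioms and inclusions $a\sqsubseteq b$. That work gives unsafe examples and a sufficient condition for safety. Counting along transitive roles has since been combined with nominals [10] and with converse [2], [7]. Number restrictions on compositions were introduced by Baader and Sattler [1] and studied further by Grandi [8]. They reappear in the constraint language SHACL [19]. The results on compositions in these papers classify sets of *constructors*, with all compositions available at once. We know of no earlier classification of arbitrary acyclic RBoxes.

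Several of our tools are borrowed. Forcing paths to meet by means of colours and $\Diamond_{\leq1}$ follows [1] and [14]. Our diagrams are a variant of semigroup diagrams [20]. Lemma 8 uses the calculation from Isbell's zigzag theorem [13]. Section V relies on Hooper's theorem [11], and runs Turing machines in both directions in the manner of Kfoury, Tiuryn and Urzyczyn [16]. The dichotomy itself is reminiscent of the characterization of Cayley graphs of groups with decidable monadic theories [17], [18].

## II. Preliminaries

Fix countably infinite sets of proposition letters and of roles. Formulas are built from proposition letters using the Boolean connectives and the operators $\Diamond^a_{\geq C}$ and $\Diamond^a_{\leq C}$. We abbreviate $\Diamond^a_{\leq0}\neg\phi$ to $\Box^a\phi$.

A *graph* is a directed multigraph whose edges are labelled by roles. A *path* is directed, may be empty, and may repeat vertices. Two paths are *parallel* if they have the same start and the same end. A *frame* is a non-empty graph in which parallel edges have different labels, and a *structure* is a frame with a valuation. A frame is an *$\mathcal R$-frame* if, for each axiom $a_1\cdots a_k\sqsubseteq b$ of $\mathcal R$, every path labelled $a_1\cdots a_k$ has a parallel $b$-edge.

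From now on, $\mathcal R$ is an acyclic RBox. Let $\Sigma$ be the set of roles occurring in it, let $c\geq2$ bound the lengths of its left-hand sides, and put $h=c^{|\Sigma|}$. Input formulas may also use roles outside $\Sigma$. The *closure* of a frame is the least $\mathcal R$-frame containing it. By induction along the order of the roles, every edge of the closure is parallel to a path of at most $h$ original edges.

The words $a_1\cdots a_k$ and $b$ are the two *sides* of an axiom. In any graph, a *step* replaces a subpath labelled by one side of an axiom with a parallel path labelled by the other side. Steps are reversible. Paths connected by a sequence of steps are *homotopic*.

A path with $m$ edges has *positions* $0,\dots,m$, of which $1,\dots,m-1$ are *inner*. A step *destroys* the positions strictly inside the replaced subpath. All other positions survive as positions of the new path. An inner position is *active* if some sequence of steps destroys it. A non-empty path is *prime* if all its inner positions are active.

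We regard words as paths in the graph with one vertex and one loop for each role, so these notions apply to words too. Homotopy of words is a congruence, written $\equiv$. A prime word of length at least $2$ uses only roles from $\Sigma$.

**Lemma 1.** *The following hold in any graph.*

1. *Cutting a non-empty path at its inactive inner positions yields prime paths, called its* factors.
2. *Homotopic paths have the same number of factors, and corresponding factors are homotopic. In particular, a path homotopic to a prime path is prime.*
3. *If $xy$ and $yz$ are prime and $y$ is non-empty, then $xyz$ is prime.*

*Proof.* An inactive position is never destroyed, so every sequence of steps acts on the factors separately. Hence a position inside a factor is already active in that factor, which gives 1. Since sides are non-empty, inactive positions remain inner, distinct and inactive after any step. By reversibility, a step induces a bijection between the inactive positions of the two paths, which gives 2. For 3, a position active in a subpath is active in the whole path. ∎

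A *diagram* is a finite graph built as follows. Begin with a non-empty simple path, the *base*, from the *source* $s$ to the *sink* $t$. Then repeatedly attach an *ear*: choose a path labelled by one side of an axiom, and add a parallel path labelled by the other side, with new edges and new inner vertices. A diagram has no directed cycles, and every vertex lies on a path from $s$ to $t$. Any sequence of steps on the label of a path can be *traced* by attaching one ear for each step.

**Lemma 2.** *Parallel paths in a diagram are homotopic.*

*Proof.* Use induction on the number of ears, and let $E$ be the last ear. If the paths start or end at an inner vertex of $E$, they share the corresponding initial or final portion of $E$. Remove these shared portions. What remains of each path traverses $E$ entirely or not at all. Replace $E$ by the path along which it was attached, and apply the inductive hypothesis. ∎

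A diagram is *prime* if every vertex other than $s$ and $t$ is an inner vertex of some path labelled by a side of an axiom. Inner vertices of ears have this property automatically.

**Lemma 3.** *The label of the base of a prime diagram is a prime word. Conversely, if $\pi$ is a prime path in a graph $G$, then some prime diagram has a label-preserving homomorphism to $G$ that maps its base to $\pi$.*

*Proof.* Let $v$ be an inner vertex of the base of a prime diagram. Take a path labelled by a side with $v$ as an inner vertex, and extend it to a path from $s$ to $t$. By Lemma 2, applied separately before and after $v$, the base can be transformed into this path without destroying the position of $v$. One further step on the label destroys it.

For the converse, start with a base labelled like $\pi$. For each inner position, trace a sequence of steps in $G$ that destroys it. ∎

**Definition.** The *span* of a diagram is the distance from $s$ to $t$ in the underlying undirected graph. The RBox $\mathcal R$ is *bounded* if the spans of its prime diagrams have a finite upper bound.

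**Lemma 4.** *The RBox $\mathcal R_0=\{ab\sqsubseteq r,\ b\sqsubseteq r,\ e\sqsubseteq b\}$ is bounded.*

*Proof.* A position in a word is active exactly when it is preceded by $a$ and followed by a word with a prefix in $a^*\{b,e,r\}$. So the prime words of length at least $2$ are those in $a^+\{b,e,r\}$. Take a prime diagram with such a base. The first inner vertex of the base is the middle of a path labelled $ab$. By Lemma 2, every path from $s$ to that vertex is labelled $a$, and every path from $s$ to $t$ has its label in $a^*\{b,e,r\}$. Hence this $ab$-path runs from $s$ to $t$. ∎

It follows that $\mathcal R_1$ is bounded, and so, by symmetry, is $\mathcal R_2$.

## III. Unbounded RBoxes

In this section we establish Theorem 2. A *tiling system* consists of a finite set $T$ of tiles and relations $H,V\subseteq T^2$, which constrain horizontal and vertical neighbours. Deciding whether a system tiles $\mathbb Z^2$ is $\Pi^0_1$-complete [3]. Moreover, the systems with no tiling are recursively inseparable from those with a doubly periodic tiling [9]. By compactness, a system that tiles arbitrarily large squares tiles $\mathbb Z^2$.

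Fix a tiling system, and let $\Delta=\{-1,0,1\}^2$. A *colour* is an element of $(\mathbb Z/(2h+1)\mathbb Z)^2$. We use colours and tiles as proposition letters. For $\tau\in T$ and $\delta\in\Delta$, put
$$\tau^\delta=\begin{cases}\tau&\text{if }\delta=(0,0),\\ \bigvee\{\tau'\mid(\tau,\tau')\in H\}&\text{if }\delta=(1,0),\\ \bigvee\{\tau'\mid(\tau,\tau')\in V\}&\text{if }\delta=(0,1),\\ \top&\text{otherwise.}\end{cases}$$
Let $\psi$ state that exactly one colour and exactly one tile hold, and that, for all $a\in\Sigma$, all colours $\kappa$, all $\tau\in T$ and all $\delta\in\Delta$,
$$\kappa\wedge\tau\rightarrow\Diamond^a_{\geq1}\big((\kappa+\delta)\wedge\tau^\delta\big),\tag{1}$$
$$\Diamond^a_{\leq1}\kappa.\tag{2}$$

**Lemma 5.** *If the system tiles $\mathbb Z^2$, then $\psi$ is true everywhere in some structure over an $\mathcal R$-frame. If the tiling is doubly periodic, the structure can be taken finite.*

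*Proof.* Take $\mathbb Z^2$ as the set of worlds, each with its tile and with its residue as colour. Draw an $a$-edge from $z$ to $z+\delta$ for all $a\in\Sigma$ and $\delta\in\Delta$, and take the closure. The original edges witness (1). All successors of $z$ lie in $z+[-h,h]^2$, whose points have distinct colours, so (2) holds. For a periodic tiling, do the same on a torus whose side is a common multiple of $2h+1$ and the periods. ∎

Conversely, suppose that $\psi$ is true everywhere in a structure over an $\mathcal R$-frame, and fix a world $w_0$. A world $w$ of colour $\kappa$ has exactly one $a$-successor of colour $\kappa+\delta$, which we denote by $w\cdot(a,\delta)$.

Let $D$ be a prime diagram of span $m\geq2$. A *placement* is a map $f$ from the vertices of $D$ to $\mathbb Z^2$ such that $f(v)-f(u)\in\Delta$ for every edge from $u$ to $v$. Given $f$, a path of $D$ can be *lifted* from any world: an $a$-edge from $u$ to $v$ moves $w$ to $w\cdot(a,f(v)-f(u))$. We have the following property.

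$(*)$ Suppose that two paths are each labelled by a side of the same axiom, and are lifted from the same world, possibly under different placements. If their total displacements agree, then the lifts end at the same world.

Indeed, let $b$ be the right-hand side of the axiom. Both lifts end at $b$-successors of the same colour, and (2) applies.

By $(*)$ and Lemma 2, the lifts from $w_0$ under $f$ of all paths from $s$ to $t$ end at a single world. Call it $\mathrm{end}(f)$.

**Lemma 6.** *If placements $f$ and $f'$ agree at $s$ and at $t$, then $\mathrm{end}(f)=\mathrm{end}(f')$.*

*Proof.* Suppose first that $f$ and $f'$ differ at a single vertex $v$. Since $D$ is prime, some path from $s$ to $t$ has a subpath, labelled by a side, with $v$ as an inner vertex. The two lifts agree up to the start of that subpath. By $(*)$ they agree at its end, and hence from there on.

It remains to transform $f$ and $f'$ into a common placement by changes at single vertices other than $s$ and $t$. We use a standard argument for height functions, one coordinate at a time. Let $f_i\neq f'_i$ be coordinate functions. By symmetry, assume $f_i>f'_i$ somewhere. Among the vertices where this holds, choose $v$ with $f_i(v)$ largest. No neighbour $u$ of $v$ has $f_i(u)=f_i(v)+1$, since otherwise
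$$f_i(u)\leq f'_i(u)\leq f'_i(v)+1\leq f_i(v).$$
So lowering $f_i(v)$ by $1$ gives a placement, and reduces $\sum_u|f_i(u)-f'_i(u)|$. ∎

**Lemma 7.** *The system tiles the $m\times m$ square.*

*Proof.* Let $d(v)$ be the undirected distance from $s$ to $v$. For $z=(z_1,z_2)\in[0,m-1]^2$, define the placement
$$f_z(v)=\big(\min(z_1,d(v)),\ \min(z_2,d(v))\big),$$
and put at $z$ the tile of $\mathrm{end}(f_z)$.

Suppose that $z$ and $z'=z+(1,0)$ both lie in the square. The placement $f_z$ takes the value $z$ at $t$ and at all neighbours of $t$. Changing its value at $t$ to $z'$ therefore gives a placement $f'$. By Lemma 6, $\mathrm{end}(f')=\mathrm{end}(f_{z'})$. The lifts of the base under $f_z$ and $f'$ agree until the last edge. So for some world $w$ and role $a$,
$$\mathrm{end}(f_z)=w\cdot(a,(0,0)),\qquad \mathrm{end}(f_{z'})=w\cdot(a,(1,0)).$$
By (1), the two tiles are related by $H$. The vertical case is the same. ∎

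If $\mathcal R$ is unbounded, then $m$ can be taken arbitrarily large. Hence $(\top,\psi)$ is a positive instance of $\mathrm{Sat}(\mathcal R)$ if and only if the system tiles $\mathbb Z^2$. Membership in $\Pi^0_1$ follows by translation into first-order logic. The claim about finite structures follows from Lemma 5 and recursive inseparability. This proves Theorem 2.

## IV. Bounded RBoxes

In this section we establish Theorem 3. Throughout, $\mathcal R$ is bounded. Section IV-A turns short undirected paths into short directed ones. Section IV-B uses these to obtain tree-like models and the upper bounds. Section IV-C gives the lower bound for binary coding.

### A. Straightening paths

We begin with two algebraic consequences of boundedness.

**Lemma 8.** *The prime words of length at least $2$ fall into finitely many $\equiv$-classes.*

*Proof.* By Lemma 3, each such word labels the base of a prime diagram. That diagram has an undirected path of bounded length from source to sink. Record the labels and directions of the edges along this path. There are finitely many possible records, so it suffices to show that diagrams $D$ and $D'$ with the same record have equivalent base labels.

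Let $v_0,\dots,v_m$ and $v'_0,\dots,v'_m$ be the two undirected paths. Let $\lambda_i$ label a path in $D'$ from the source to $v'_i$, and let $\rho_i$ label a path in $D$ from $v_i$ to the sink. If the edge between $v_i$ and $v_{i+1}$ points forward and has label $a$, Lemma 2 gives
$$\lambda_i\rho_i\equiv\lambda_i\,a\,\rho_{i+1}\equiv\lambda_{i+1}\rho_{i+1}.$$
If it points backward, exchange $i$ and $i+1$. Thus $\lambda_0\rho_0\equiv\lambda_m\rho_m$. These two words are equivalent to the base labels of $D$ and $D'$, respectively. ∎

Let $N$ be the number of these classes.

**Lemma 9.** *There are no prime word $X$ and non-empty words $\alpha,\beta$ with $\alpha X\equiv X\equiv X\beta$.*

*Proof.* Suppose otherwise. By Lemma 1, $X\beta$ is prime. There is a sequence of steps from $X\beta$ to $\alpha X$ that destroys every inner position of $X\beta$: destroy each position in turn, each time reversing the steps to recover the word $X\beta$, and finally rewrite to $\alpha X$.

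Tracing this sequence from an *input* path labelled $X\beta$ yields an *output* path labelled $\alpha X$, all of whose inner vertices are new. Call the input path, together with the ears just attached, a *block*.

Start with a base labelled $X\beta^k$. Attach block $1$ to its prefix $X\beta$. Attach block $i+1$ to the path formed by the $X$-part of the output of block $i$, followed by the $(i+1)$th copy of $\beta$ in the base. After $k$ blocks, every vertex other than $s$ and $t$ is an inner vertex of an input path or of an ear. So the diagram is prime.

Since $\alpha$ is non-empty, the $X$-part of the output of block $i$ consists of vertices created in block $i$, together with the end of the $i$th copy of $\beta$. Since $\beta$ is non-empty, blocks $i$ and $j$ therefore share no vertex when $|i-j|\geq2$. Every edge lies in a block, $s$ lies only in block $1$, and $t$ lies only in block $k$. Hence the span is at least $k$. As $k$ is arbitrary, this contradicts boundedness. ∎

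In particular, $\mathcal R_1\cup\mathcal R_2$ is unbounded, because there $ab\equiv b\equiv bg$.

Call a non-empty word $x$ *left-open* if there are a word $P$ and a non-empty word $\alpha$ such that $Px$ is prime and $\alpha Px\equiv Px$. Symmetrically, $x$ is *right-open* if there are a word $Q$ and a non-empty word $\beta$ such that $xQ$ is prime and $xQ\beta\equiv xQ$. We apply these terms to paths through their labels.

**Lemma 10.** *A left-open word has no right-open suffix, and a right-open word has no left-open prefix.*

*Proof.* Suppose that $x$ is left-open, witnessed by $P$ and $\alpha$, and has a right-open suffix, witnessed by $Q$ and $\beta$. Then $X=PxQ$ is prime by Lemma 1, and $\alpha X\equiv X\equiv X\beta$. This contradicts Lemma 9. The other statement is symmetric. ∎

The next two lemmas also have *mirror images*, obtained by reversing all paths and exchanging left-open prefixes with right-open suffixes. The proofs are the same.

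**Lemma 11.** *In a diagram, let $x$ be a non-empty path from $u$ to $v$ with no left-open prefix. Let $\pi$ be a path ending at $v$, from whose start $u$ is reachable. Then there is a path of length at most $cN|x|$ from some vertex of $\pi$ to $u$.*

*Proof.* Choose a path $\pi_0$ from the start of $\pi$ to $u$. By Lemma 2, some sequence of steps transforms $\pi_0x$ into $\pi$. As we follow it, we maintain a vertex $p$ on the current path and a path $P$ from $p$ to $u$, such that:

* the label of $Px$ is equivalent to the label of the part of the current path after $p$;
* positions $1,\dots,|P|$ are active in the label of $Px$.

Initially, $p=u$ and $P$ is empty. A step that does not destroy $p$ requires no change.

Suppose that a step destroys $p$. Let $p'$ be the start of the replaced subpath, and let $\sigma$ be the part of that subpath from $p'$ to $p$. Then $1\leq|\sigma|<c$. Replace $p$ by $p'$ and $P$ by $\sigma P$. The first condition is clearly maintained. For the second, start from the label of $\sigma Px$, rewrite the label of $Px$ to that of the part after $p$, and then perform the step. This destroys positions $1,\dots,|\sigma|$. The positions that were active before remain active.

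Let $P_1,\dots,P_m$ be the successive non-empty values of $P$. Each is a proper suffix of the next. By the second condition, the first factor of the word labelling $P_jx$ is the label of $P_jx_j$, for some non-empty prefix $x_j$ of $x$. It is a prime word of length at least $2$.

If $m>N|x|$, there are $j<j'$ such that $x_j=x_{j'}$ and the labels of $P_jx_j$ and $P_{j'}x_j$ are equivalent. Then $x_j$ is left-open, contrary to assumption. So $m\leq N|x|$, and the final $P$ is the required path. ∎

**Lemma 12.** *In a diagram, let $x$ and $y$ be non-empty paths with a common end, starting at $u$ and $u'$, respectively. Suppose that neither has a left-open prefix. Then some vertex has paths to both $u$ and $u'$ of length at most $(cN+1)(|x|+|y|)$.*

*Proof.* Let $\pi$ be a path from the source with suffix $y$. Lemma 11 gives a vertex $p$ of $\pi$ and a path $P$ from $p$ to $u$ with $|P|\leq cN|x|$. If $p$ lies on $y$, then $u'$ is the required vertex.

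Otherwise $u'$ is reachable from $p$, and we may apply Lemma 11 to $y$ and the path $Px$. We obtain a vertex $p'$ of $Px$ with a path to $u'$ of length at most $cN|y|$. If $p'$ lies on $P$, take $p'$. If it lies on $x$, take $u$. ∎

**Lemma 13.** *There is a number $n\geq1$ such that every prime diagram has a directed path of length at most $n$ from source to sink.*

*Proof.* A *zigzag* is a sequence of paths $x_1,\dots,x_m$, with $m$ odd, such that:

* $x_1$ starts at $s$, and $x_m$ ends at $t$;
* $x_i$ and $x_{i+1}$ have a common end if $i$ is odd, and a common start if $i$ is even.

Its *type* is $(|x_1|,\dots,|x_m|)$. Order types first by $m$ and then lexicographically. This is a well-order.

We claim that every zigzag with $m>1$ can be replaced, in the same diagram, by a zigzag of smaller type whose lengths are bounded in terms of the old type and $\mathcal R$. Given the claim, well-founded induction assigns to each type a bound on the length of a shortest directed path from $s$ to $t$. Since $\mathcal R$ is bounded, every prime diagram has a zigzag whose type lies in a fixed finite set. The lemma follows.

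To prove the claim, call a path *short* if its length is bounded in terms of the old type and $\mathcal R$. If some $x_i$ with $1<i<m$ is empty, concatenate its two neighbours, which reduces $m$. So assume that these paths are all non-empty. For $1<i<m$, call $i$ *open* if either $i$ is even and $x_i$ has a left-open prefix, or $i$ is odd and $x_i$ has a right-open suffix.

**Case 1: $2$ is not open.** Apply Lemma 11 to $x_2$ and $x_1$. It yields a short path $P$ from a vertex $p$ of $x_1$ to the common start of $x_2$ and $x_3$. Replace $x_1,x_2,x_3$ by the single path that follows $x_1$ up to $p$, then $P$, then $x_3$. This reduces $m$.

**Case 2: $m-1$ is open.** Write $x_{m-1}=x'x''$ with $x'$ left-open. By Lemma 10, $x'$ has no right-open suffix. Apply the mirror image of Lemma 11 to $x'$ and $x_m$. It yields a short path $Q$ from the end of $x'$ to a vertex of $x_m$. Replace $x_{m-1}$ by $x''$, and replace $x_m$ by $Q$ followed by the rest of $x_m$. Entry $m-1$ of the type decreases, and earlier entries are unchanged.

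If neither case applies, there is an $i$ with $2\leq i<m-1$ such that $i$ is open and $i+1$ is not.

**Case 3: $i$ is even.** Write $x_i=x'x''$ with $x'$ left-open. The paths $x'$ and $x_{i+1}$ have a common start. Neither has a right-open suffix, by Lemma 10 and the choice of $i$. The mirror image of Lemma 12 gives short paths $Q$ and $Q'$ with a common end, starting at the ends of $x'$ and $x_{i+1}$, respectively. Replace
$$x_i,\ x_{i+1},\ x_{i+2}\qquad\text{by}\qquad x'',\ Q,\ x_{i+2}Q'.$$

**Case 4: $i$ is odd.** Write $x_i=x''x'$ with $x'$ right-open. The paths $x'$ and $x_{i+1}$ have a common end, and neither has a left-open prefix. Lemma 12 gives short paths $P$ and $P'$ with a common start, ending at the starts of $x'$ and $x_{i+1}$, respectively. Replace
$$x_i,\ x_{i+1},\ x_{i+2}\qquad\text{by}\qquad x'',\ P,\ P'x_{i+2}.$$

In Cases 3 and 4, the result is a zigzag with the same $m$. Entry $i$ of its type has decreased, and earlier entries are unchanged. This proves the claim. ∎

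### B. Membership in ExpTime

Fix $n$ as in Lemma 13. By renaming subformulas as in [14], we may assume that $\phi$ is propositional and that $\psi$ has the form
$$\theta\wedge\bigwedge_i\big(p_i\rightarrow\Diamond^{a_i}_{\geq C_i}\xi_i\big)\wedge\bigwedge_j\big(q_j\rightarrow\Diamond^{b_j}_{\leq D_j}\chi_j\big),\tag{3}$$
where $\theta$, the $\xi_i$ and the $\chi_j$ are propositional. A *model* is a structure over an $\mathcal R$-frame in which $\psi$ is true everywhere and $\phi$ somewhere. Put
$$C=\sum_iC_i,\qquad d=C+|\Sigma|(C+1)^h.$$

**Lemma 14.** *If there is a model, there is one in which every world has at most $d$ outgoing edges.*

*Proof.* At each world, keep $C_i$ witnessing edges for each $p_i$ true there, and delete all other edges. Then take the closure. The lower bounds in (3) still hold. So do the upper bounds, since the closure is contained in the original frame. Each added edge has a label in $\Sigma$ and is parallel to a path of at most $h$ kept edges. ∎

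Let $\mathfrak A$ be such a model, with $\phi$ true at $w_0$. Define a structure $\mathfrak U$ whose worlds are the homotopy classes $[\pi]$ of paths in $\mathfrak A$ starting at $w_0$. The world $[\pi]$ satisfies the same proposition letters as the end of $\pi$. For each $a$-edge $e$ leaving the end of $\pi$, there is an $a$-edge from $[\pi]$ to $[\pi e]$.

For each role $a$, the $a$-successors of $[\pi]$ correspond bijectively to those of the end of $\pi$. So (3) holds throughout $\mathfrak U$. In $\mathfrak A$, every path labelled by the left-hand side of an axiom is homotopic to the parallel edge that the axiom requires. So $\mathfrak U$ is a structure over an $\mathcal R$-frame. Thus $\mathfrak U$ is a model, again with at most $d$ edges leaving each world.

Recall that a *tree decomposition* assigns a set of worlds, its *bag*, to each node of a tree. Every edge must have both ends in some bag, and the nodes whose bags contain any given world must form a non-empty connected set.

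**Lemma 15.** *$\mathfrak U$ has a tree decomposition in which the bag sizes and the numbers of children are at most $(d+1)^{cn}$.*

*Proof.* In this proof, factors and homotopy are taken in $\mathfrak A$. Every prime path is homotopic to one of length at most $n$. To see this, take the diagram of Lemma 3, apply Lemmas 13 and 2, and map the result back to $\mathfrak A$.

We arrange the worlds of $\mathfrak U$ in a tree. The root is the class of the empty path. If $\pi$ has factors $\pi_1,\dots,\pi_m$, the parent of $[\pi]$ is $[\pi_1\cdots\pi_{m-1}]$. This is well defined by Lemma 1. Every child of a world is reachable from it in $\mathfrak U$ along at most $n$ edges.

Let the bag $B_x$ consist of $x$ and all worlds $v$ such that, for some edge of $\mathfrak U$ from a world $u$ to $v$, the node $x$ lies between $u$ and $v$ in the tree (ends included). This is a tree decomposition, since the nodes whose bags contain $v$ form a union of tree paths ending at $v$. It suffices to show that each $v\in B_x$ is reachable from $x$ along at most $cn$ edges.

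Consider an edge from $u=[\pi]$ to $v=[\pi e]$. Let $\pi$ have factors $\pi_1,\dots,\pi_m$, and put $x_i=[\pi_1\cdots\pi_i]$. The last factor of $\pi e$ is $\pi_{j+1}\cdots\pi_me$ for some $j$ with $0\leq j\leq m$. Thus $v$ is a child of $x_j$, and the tree path between $u$ and $v$ is contained in $\{x_m,\dots,x_j,v\}$. Only the nodes $x_i$ with $j<i\leq m$ remain to be considered.

Fix such an $i$, and let $\sigma=\pi_{i+1}\cdots\pi_me$ have factors $\sigma_1,\dots,\sigma_k$. We claim that $k<c$. The position after $\pi_i$ is active in $\pi e$. Take a sequence of steps whose last step destroys it. The earlier steps act separately on $\pi_1\cdots\pi_i$ and on $\sigma$, and hence separately on each of $\sigma_1,\dots,\sigma_k$. The last step involves at most $c-1$ edges after the position.

If $k\geq c$, the last step therefore does not involve the part derived from $\sigma_k$. Omit $\sigma_k$ and all steps acting on it. This shows that the position is active in $\pi_1\cdots\pi_i\sigma_1\cdots\sigma_{k-1}$, which is a prefix of $\pi$. That is impossible, because the position separates two factors of $\pi$.

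So $k<c$, and $\sigma$ is homotopic to a path of length at most $cn$. That path leads from $x_i$ to $v$ in $\mathfrak U$. ∎

The rest is a standard use of tree automata; compare [7]. A *patch* is a finite structure with subsets $X\subseteq Y$ of its worlds, such that:

* every edge starts in $Y$, and every path of length less than $c$ from $X$ ends in $Y$;
* (3) is true at every world of $X$;
* every path that starts in $X$ and is labelled by the left-hand side of an axiom has the required parallel edge.

A *patchwork of width $k$* is a tree with at most $k$ children per node, labelled by patches of at most $k$ worlds, such that:

1. for each world, the nodes containing it form a connected set, as do the nodes where it lies in $Y$, and at some node it lies in $X$;
2. adjacent patches agree on the proposition letters at common worlds, and on the edges leaving any world that lies in $Y$ in both;
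3. $\phi$ is true at some world of the root patch.

**Lemma 16.** *There is a model if and only if there is a patchwork of width $k=(d+1)^{cn+c}$. This can be decided in time exponential in a polynomial of $k$ and the input size.*

*Proof.* Given a patchwork, take the union of its patches. A world has the same outgoing edges in every patch where it lies in $Y$, and none in any other patch. So a patch in which it lies in $X$ contains all paths of length at most $c$ from it. Hence the union is a model.

Conversely, take the decomposition of Lemma 15. At node $x$, put $X=B_x$, and let $Y$ consist of the worlds reachable from $B_x$ along fewer than $c$ edges. The patch consists of $Y$, all edges leaving $Y$, and the ends of those edges. Connectedness is preserved, because the two ends of any edge of $\mathfrak U$ share a bag.

To decide existence, encode worlds using $2k$ names. Equal names at adjacent nodes denote the same world, and no other identifications are made. There are exponentially many encoded patches. A nondeterministic tree automaton that remembers the current patch checks conditions 2 and 3.

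For condition 1, the automaton guesses a pointer for each name at each node. The pointer indicates the direction of one chosen node where that world lies in $X$, or says that the current node is the chosen one. The automaton checks that:

* the world lies in $X$ at any node claiming to be the chosen one;
* pointers lead only to nodes containing the world;
* of two adjacent nodes containing the world, exactly one points to the other;
* membership in $Y$ is inherited along pointers.

A Büchi condition excludes infinite descending chains of pointers, using the usual breakpoint construction on sets of names. The automaton has size exponential in a polynomial of $k$ and the input size. Emptiness of Büchi tree automata is decidable in polynomial time [21]. ∎

The numbers $c$, $h$ and $n$ depend only on $\mathcal R$. So $k$ is polynomial in the input size under unary coding, and exponential under binary coding. This gives both upper bounds of Theorem 3. For ExpTime-hardness, use a role outside $\Sigma$: ordinary modal logic with global assumptions is already ExpTime-hard [4].

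We remark that recursive axioms, including transitivity, may be added for roles that are not counted. Suppose that the right-hand sides of the additional axioms lie outside $\Sigma$ and occur in formulas only with the ordinary $\Box$ and $\Diamond$. Suppose also that, for each such role $b$, the words reducible to $b$ by replacing left-hand sides with right-hand sides form a regular language. As in [6], replace each constraint $q\rightarrow\Box^b\chi$ by constraints that propagate the states of an automaton for that language. Any model over an $\mathcal R$-frame can then be closed under the additional axioms without changing a counted role. So, for a fixed such extension, the upper bounds persist.

### C. 2ExpTime-hardness under binary coding

**Lemma 17.** *Under binary coding, $\mathrm{Sat}(\mathcal R_0)$ is 2ExpTime-hard, where $\mathcal R_0$ is the RBox of Lemma 4.*

*Proof.* Fix an exponential-space alternating Turing machine with a 2ExpTime-hard acceptance problem [5]. Assume that all its computations halt, and that each non-halting configuration has two successors, numbered $0$ and $1$. On a given input, configurations are words of length $K=2^m$, with $m$ polynomial in the input length.

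We use two kinds of worlds. A *cell* carries a colour in $\mathbb Z/3\mathbb Z$, an $m$-bit address and a symbol. A *control* carries a colour, an address, a branch bit, an *old* symbol and a *new* symbol. The formula $\psi$ imposes the following conditions on a control of colour $j$ and address $i$.

1. It satisfies $\Diamond^b_{\geq K}\gamma\wedge\Diamond^r_{\leq K}\gamma$, both when $\gamma$ means "cell of colour $j$" and when $\gamma$ means "cell of colour $j+1$".
2. It has cells of both these colours as $e$-successors, and all its $e$-successors have address $i$. Those of colour $j$ carry its old symbol, and those of colour $j+1$ its new symbol.
3. If $i<K-1$, it has an $a$-successor. All its $a$-successors are then controls with the same colour and branch bit, and with address $i+1$.

Call an $a$-path of controls with addresses $0,\dots,K-1$ a *round*. Further letters run a finite automaton along each round. It checks that the new word is the successor of the old word selected by the branch bit, and it records the machine state of the new word. That state may not be rejecting. If it is existential (universal), the last control must have, for some (each) branch bit, an $a$-successor that starts a round of colour $j+1$ with that bit.

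The formula $\phi$ starts a specially marked round. There the transition check is omitted, and the new word must be the initial configuration. All these conditions have polynomial size.

Since $b\sqsubseteq r$, condition 1 makes the $b$-successors and the $r$-successors of a control coincide, among the cells of either colour that it counts. Since $ab\sqsubseteq r$, any $a$-successor counting the same colour has exactly the same $K$ cells of that colour as $b$-successors. By condition 2 and $e\sqsubseteq b$, these $K$ cells include one for each address, hence exactly one. It follows that the old word of a round equals the new word of the preceding round. A model therefore yields an accepting computation tree.

Conversely, given an accepting computation tree, create one round and $K$ cells for each configuration, coloured according to depth modulo $3$. Connect them as described, and take the closure. The additional $r$-successors of the last control of a round of colour $j$ have colour $j+2$, which it does not count. So all the conditions hold. ∎

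This completes the proof of Theorem 3.

## V. Recognizing Safe RBoxes

In this section we establish Theorem 4. A deterministic Turing machine on a two-way infinite tape is *mortal* if it halts from every configuration, whatever the state and the possibly infinite tape contents. Mortality is undecidable [11]. By compactness, a machine is mortal if and only if the lengths of its runs have a common finite bound. In particular, mortality is semi-decidable.

Let $M$ be such a machine, with tape alphabet $\Gamma$, and let $\bar\Gamma$ be a disjoint copy of $\Gamma$. Write a configuration as a $\mathbb Z$-indexed word: letters of $\bar\Gamma$, then the state, then letters of $\Gamma$, the first of which is scanned.

Consider an instruction that, in state $q$, replaces $x$ by $y$ and enters state $q'$. If it moves right, represent it by the rule
$$qx\rightarrow\bar yq'.$$
If it moves left, take two new states $q_1,q_2$, and represent it by the rules
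$$qx\rightarrow\bar yq_1,\qquad\bar yq_1\rightarrow q_2y,\qquad\bar zq_2\rightarrow q'z\quad(z\in\Gamma).$$
Let $Q$ be the enlarged set of states. At most one rule applies to any configuration, and each application moves the state letter by one place. If $M$ is mortal, the runs of this rule system also have bounded length.

Treat the elements of $\bar\Gamma\cup Q\cup\Gamma$ as roles, and call words over them *plain*. For each rule $\rho=(u\rightarrow v)$, take a new role $r_\rho$ and the axioms
$$u\sqsubseteq r_\rho,\qquad v\sqsubseteq r_\rho.$$
These axioms form an RBox $\mathcal R_M$ of the shape required in Theorem 4.

**Lemma 18.** *$\mathcal R_M$ is bounded if and only if its plain prime words have bounded length. A position of a plain word is active if and only if, after some applications of rules in either direction, it is the middle of an occurrence of a side of a rule.*

*Proof.* Give each $r_\rho$ weight $2$, and every other role weight $1$. Steps preserve weight. By Lemma 2, all paths from the source to a given vertex of a diagram have the same weight. So the span lies between half the weight of the base and its full weight. Every prime word of length at least $2$ is equivalent to a plain prime word of the same weight. The first statement now follows from Lemma 3.

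For the second statement, each rule application can be simulated by two steps. Conversely, given a sequence of steps, replace each letter $r_\rho$ throughout by the left side of $\rho$. Every step becomes either a rule application, in one direction or the other, or no change at all. A destroyed position becomes the middle of a side of a rule. ∎

**Lemma 19.** *If $M$ is mortal, then $\mathcal R_M$ is bounded.*

*Proof.* Every side of a rule lies in $Q\Gamma\cup\bar\Gamma Q$. Consider a position preceded by a letter of $Q\cup\Gamma$ and followed by a letter of $\bar\Gamma\cup Q$. It is not the middle of a side, and it keeps this form under every rule application in either direction. So it is inactive. A plain prime word of length at least $2$ must also contain a state letter. It therefore lies in $\bar\Gamma^*Q\Gamma^*$.

Extend such a word to a configuration, and extend every word obtainable from it in the same way. These configurations are connected by forward and backward rule applications. By determinism, they all lead to the same halting configuration. If $L$ bounds the lengths of runs, the state letter in each of them is within $L$ places of its final place. By Lemma 18, the word has at most $2L+2$ active positions. Hence its length is at most $2L+3$. ∎

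A *loop* is a non-empty sequence of forward rule applications leading from a finite word in $\bar\Gamma^*Q\Gamma^*$ back to itself. The existence of a loop is semi-decidable, and implies that $M$ is not mortal.

**Lemma 20.** *If $\mathcal R_M$ is bounded and $M$ is not mortal, then there is a loop.*

*Proof.* Take an infinite run. In any finite initial part of it, the middles of the rewritten pairs form an interval of positions. By Lemma 18, the part of the initial configuration covered by these pairs is a plain prime word. Its length is therefore bounded. So the entire run takes place within a fixed finite window, whose contents must repeat. ∎

Suppose now that safety were decidable for the RBoxes $\mathcal R_M$. By Theorems 2 and 3, we could decide whether $\mathcal R_M$ is bounded. If it is not, then $M$ is not mortal, by Lemma 19. If it is, search simultaneously for a bound on the runs of $M$ and for a loop. By Lemma 20, exactly one search succeeds. This would decide mortality, contradicting Hooper's theorem. Theorem 4 follows.

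## VI. Conclusion

We have classified satisfiability for graded modal logic, with global assumptions and without converse, over every class of frames defined by an acyclic RBox. If the prime diagrams of the RBox have bounded span, the problem is ExpTime-complete under unary coding and in 2ExpTime under binary coding. Otherwise it is $\Pi^0_1$-complete, already with subscripts at most $1$. No algorithm distinguishes the two cases. Consequently, any decidable condition that admits only safe RBoxes must reject some safe acyclic ones.

We leave open whether a similar dichotomy holds for all regular RBoxes, where recursively defined roles may also be counted, and whether finite satisfiability is decidable for every bounded acyclic RBox.
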